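\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\calI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Withdrawable energy of Rayleigh-damped structures]{How much energy can actuators withdraw from a Rayleigh-damped structure?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Energy-optimal controllers for adaptive structures recover vibration energy before internal damping destroys it. We ask how well this can be done if only the Rayleigh coefficients $\alpha_1,\alpha_2$ and the number $m$ of actuators are fixed. Let $\zeta=\sqrt{\alpha_1\alpha_2}\in(0,1)$ and $\theta=(1-\zeta)/(1+\zeta)$, and excite each mode in turn by a gust that builds up at the rate $\sqrt{\alpha_1/\alpha_2}$. We prove that the recoverable energy fractions of any $N$ modes sum to at most $m(1-\theta^{2N/m})/(1-\theta^2)$, for all masses, stiffnesses, actuator positions and controls. If $m$ divides $N$, the bound is attained by shear buildings whose frequencies are determined by Bethe equations. For release from rest it holds up to an explicit factor. For smoothly spaced frequencies and light damping, we also find the exact many-mode limit of the mean recoverable fraction, optimized over all input matrices.
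\end{abstract}

\maketitle

\section{Introduction}

Adaptive structures save building material by counteracting wind loads with actuators. Schaller, Zeller, B\"ohm, Sawodny, Tar\'in and Worthmann~\cite{SZ} model such a structure as a port-Hamiltonian system. They damp its vibrations by minimizing a state cost plus the supplied energy, with a view to harvesting what the actuators withdraw. In their six-storey example, with the Hamiltonian as state cost, $65\%$ of the initial energy is withdrawn. The remainder is lost to the Rayleigh damping $D=\alpha_1M+\alpha_2K$.

This raises a design question. Suppose that the masses, the stiffnesses, the actuator positions and the controller may all be chosen, and that only $\alpha_1$, $\alpha_2$ and the number of actuators are given. How much can be withdrawn? An actuator that serves a single mode can recover all of its energy. The question is therefore how many modes one actuator can serve.

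For a given system, the withdrawable energy is the available storage of Willems~\cite{Wil}. It is the minimal solution of a linear matrix inequality, see also~\cite{Hug}. The associated singular optimal control problems are analyzed in~\cite{SP,FK}. Limits caused by a small number of ports are known in two other settings. First, solutions of Lyapunov equations with a right-hand side of low rank have decaying eigenvalues~\cite{Pen,BT}, and related estimates bound the control energy of networks from below~\cite{PZB,Ols}. For non-normal systems, these estimates typically involve an eigenvector condition number or a spectral set. Second, passive steady-state power transfer obeys brightness theorems~\cite{ZHM} and multiport Bode--Fano bounds~\cite{NH}. Closest to our topic, Collin and Giteau~\cite{CG} use a coupled-mode model of evenly spaced resonances to derive the absorption limit $1-e^{-\tau}$, where $\tau/2\pi$ is the modal overlap per channel. We are not aware of a result that maximizes the available storage over a class of structures.

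We make three contributions. First, for $\zeta=\sqrt{\alpha_1\alpha_2}\in(0,1)$, we show that the withdrawable fractions $\eta_j$ of any $N$ modes satisfy
\begin{equation}\label{eq:main}
\sum_j\eta_j\le\beta(N,m):=m\,\frac{1-\theta^{2N/m}}{1-\theta^2}<m\,\frac{(1+\zeta)^2}{4\zeta},\qquad\theta:=\frac{1-\zeta}{1+\zeta}.
\end{equation}
Here each mode starts with $\dot q=\sqrt{\alpha_1/\alpha_2}\,q$. For release from rest the bound is multiplied by $e^{\alpha_1/\omega_1}$, where $\omega_1$ is the fundamental frequency. Modes may be overdamped, and the control may be active and may know the initial state. Second, we show that $\beta(N,m)$ is the exact maximum whenever $m$ divides $N$. Third, for many lightly damped modes with smoothly spaced frequencies, we prove that the best mean fraction tends to the average of $(1-e^{-\tau})/\tau$. This is a transient counterpart of the formula in~\cite{CG}, with optimality established among all input matrices and all controls.

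Section~\ref{sec:prelim} fixes the model and recalls the available storage. Section~\ref{sec:limits} contains the three results. Section~\ref{sec:building} evaluates them for the damping used in~\cite{SZ}, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We first write the structure in modal energy coordinates and then define the quantity to be bounded.

\subsection{Rayleigh-damped structures in port-Hamiltonian form}

Consider
\begin{equation}\label{eq:sys}
M\ddot q+(\alpha_1M+\alpha_2K)\dot q+Kq=Fu,\qquad y=F^\top\dot q,
\end{equation}
where $M,K\in\R^{n\times n}$ are symmetric positive definite, $F\in\R^{n\times m}$, and $\alpha_1,\alpha_2\ge0$ are not both zero. Let $v_1,\dots,v_n$ be $M$-orthonormal modes, $Kv_j=\omega_j^2Mv_j$, with $0<\omega_1\le\dots\le\omega_n$. Put
\[
d_j=\alpha_1+\alpha_2\omega_j^2,\qquad\Delta_j(s)=s^2+d_js+\omega_j^2.
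\]
With $q=\sum_jq_jv_j$ and $x_j=(\dot q_j,\omega_jq_j)^\top$, the Hamiltonian is $H(x)=\frac12\|x\|^2$ and
\begin{equation}\label{eq:pH}
\dot x=Ax+Bu,\qquad y=B^\top x,\qquad R:=-\tfrac12(A+A^\top)\ge0.
\end{equation}
The matrix $A$ is Hurwitz and block diagonal, and the blocks of $A$ and $B$ satisfy
\begin{equation}\label{eq:blocks}
A_j=\begin{bmatrix}-d_j&-\omega_j\\ \omega_j&0\end{bmatrix},\quad
B_j=\begin{bmatrix}v_j^\top F\\0\end{bmatrix},\quad
(sI-A_j)^{-1}=\frac1{\Delta_j(s)}\begin{bmatrix}s&-\omega_j\\ \omega_j&s+d_j\end{bmatrix}.
\end{equation}

\subsection{Withdrawable energy}

The available storage of an initial state $x^0$ is
\[
S(x^0)=\sup_{u\in L^2(0,\infty;\R^m)}\ -\int_0^\infty u^\top y\dd t.
\]
It bounds the energy withdrawn on any horizon and under any control constraint, since a control can be extended by zero. Conversely, bounded controls of compact support are dense in $L^2$. Hence the controller of~\cite{SZ} without state cost approaches $S(x^0)$ as the horizon and the force limit grow. The following fact is classical, cf.~\cite{Wil}. We include a proof that needs no controllability.

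\begin{lem}\label{lem:X}
For any system~\eqref{eq:pH} with $m$ inputs and a Hurwitz matrix $A$,
\[
S(x^0)=\tfrac12\|x^0\|^2-\inf_u\int_0^\infty x^\top Rx\dd t=\tfrac12(x^0)^\top Xx^0,
\]
where the symmetric matrix $X$ satisfies, for a real matrix $L$ with $m$ rows,
\begin{equation}\label{eq:lyap}
0\le X\le I,\qquad A^\top X+XA=-L^\top L.
\end{equation}
\end{lem}

\begin{proof}
The first equality is the energy balance, because $x(t)\to0$ for $u\in L^2$. For $\mu>0$, Riccati theory~\cite{ZDG} shows that the minimum of $\int_0^\infty2x^\top Rx+\mu\|u\|^2\dd t$ is $(x^0)^\top P_\mu x^0$, where
\[
A^\top P_\mu+P_\mu A+2R=\mu^{-1}P_\mu BB^\top P_\mu.
\]
Comparison with $u=0$ gives $0\le P_\mu\le I$. As $\mu\downarrow0$, the matrices $P_\mu$ decrease to a matrix $P$ that represents the infimum for $\mu=0$. Set $X=I-P$. Then $-(A^\top X+XA)$ is the limit of $\mu^{-1}P_\mu BB^\top P_\mu$, so it is positive semidefinite of rank at most $m$.
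\end{proof}

Let $X_{jj}$ be the $j$th diagonal $2\times2$ block of $X$. For $\re p\ge0$ we define
\[
\eta_j(p)=\frac{1}{|p|^2+\omega_j^2}\begin{pmatrix}p\\ \omega_j\end{pmatrix}^{\!*}X_{jj}\begin{pmatrix}p\\ \omega_j\end{pmatrix}\in[0,1].
\]
For real $p$, this is the fraction $S/H$ for the initial state $q=v_j$, $\dot q=pv_j$. That state is left behind by a gust proportional to $e^{pt}Mv_j$, $t\le0$. The case $p=0$ is release from rest after a static load. Complex $p$ will only serve as a tool.

Since $S$ is quadratic, the mean of $\eta_j(p)$ over a set of modes is also the expected withdrawable fraction for a random combination of these states, drawn uniformly from the unit energy sphere.

\section{Limits on the withdrawn energy}\label{sec:limits}

\subsection{An upper bound for all structures}

We begin with an inequality for general port-Hamiltonian systems. Cayley transforms are a standard tool for low-rank Lyapunov equations~\cite{Pen,BT}. The comparison of a trace with a determinant has an analogue in multiport Bode--Fano theory~\cite{NH}.

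\begin{proposition}\label{prop:trace}
Let $A+A^\top=-2R\le0$ and let $X$ satisfy~\eqref{eq:lyap}, where $L$ has $m$ rows. For $\re p>0$ and $C=(\bar pI+A)(pI-A)^{-1}$,
\[
\tr\big(X(I-CC^*)\big)\le m\big(1-|\det C|^{2/m}\big).
\]
\end{proposition}

\begin{proof}
Multiplying out gives
\begin{align}
X-C^*XC&=2\re p\;(pI-A)^{-*}L^\top L\,(pI-A)^{-1},\label{eq:stein}\\
I-CC^*&=4\re p\;(pI-A)^{-1}R\,(pI-A)^{-*}.\label{eq:defect}
\end{align}
Thus $C$ is a contraction, and $X-C^*XC\ge0$ has rank at most $m$. In particular, $C$ maps $\ker X$ into itself. We may assume $X\neq0$. Let $X_1$ and $C_1$ be the compressions of $X$ and $C$ to $\operatorname{im}X$. As $C$ is a block triangular contraction, $|\det C|\le|\det C_1|$.

The matrix $E=I-X_1^{-1/2}C_1^*X_1C_1X_1^{-1/2}$ has rank at most $m$ and satisfies $0\le E\le I$ and $\det(I-E)=|\det C_1|^2$. Let $\epsilon_1,\dots,\epsilon_m$ be its nonzero eigenvalues, padded with zeros. From $X_1\le I$ and the inequality of arithmetic and geometric means, we obtain
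\begin{align*}
\tr\big(X(I-CC^*)\big)=\tr(X_1E)\le\tr E&=m-\sum_{i=1}^m(1-\epsilon_i)\\
&\le m-m|\det C_1|^{2/m}\le m-m|\det C|^{2/m}.\qedhere
\end{align*}
\end{proof}

For the structure~\eqref{eq:sys}, the matrix $C$ is block diagonal, with
\[
\theta_j(p):=|\det C_j|=\left|\frac{\Delta_j(-p)}{\Delta_j(p)}\right|.
\]
By~\eqref{eq:blocks} and~\eqref{eq:defect}, $I-C_jC_j^*$ has rank one and its range is spanned by $(p,\omega_j)^\top$. Its nonzero eigenvalue is
\begin{equation}\label{eq:weight}
1-\theta_j(p)^2=\frac{4d_j(|p|^2+\omega_j^2)\re p}{|\Delta_j(p)|^2}.
\end{equation}
Since $A$ is block diagonal, the principal submatrix of $X$ belonging to a set $\calI$ of modes again satisfies~\eqref{eq:lyap}. Proposition~\ref{prop:trace} therefore yields
\begin{equation}\label{eq:modal}
\sum_{j\in\calI}\big(1-\theta_j(p)^2\big)\eta_j(p)\le m\Big(1-\prod_{j\in\calI}\theta_j(p)^{2/m}\Big),\qquad\re p>0.
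\end{equation}
Rayleigh damping is special because, at one value of $p$, the frequencies drop out of this inequality.

\begin{thm}\label{thm:upper}
Let $\zeta=\sqrt{\alpha_1\alpha_2}\in(0,1)$ and $p_*=\sqrt{\alpha_1/\alpha_2}$. For all $n$, $M$, $K$, $F$ and every set $\calI$ of $N$ modes,
\[
\sum_{j\in\calI}\eta_j(p_*)\le\beta(N,m),
\]
with $\beta$ as in~\eqref{eq:main}.
\end{thm}

\begin{proof}
For real $p>0$ we have
\begin{equation}\label{eq:z}
\theta_j(p)=\frac{|1-z_j|}{1+z_j},\qquad z_j:=\frac{p\,d_j}{p^2+\omega_j^2}.
\end{equation}
Since $d_j=\alpha_2(p_*^2+\omega_j^2)$, the choice $p=p_*$ gives $z_j=\zeta$ and $\theta_j=\theta$ for every $j$. Now apply~\eqref{eq:modal}.
\end{proof}

To pass to other initial states, we compare different values of $p$.

\begin{lem}\label{lem:compare}
For $\re p>0$ we have $|\eta_j(p)^{1/2}-\eta_j(0)^{1/2}|\le d_j/\omega_j$. For real $p>0$ we also have $\eta_j(0)\le e^{z_jp/\omega_j}\eta_j(p)$.
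\end{lem}

\begin{proof}
Let $L_j$ consist of the two columns of $L$ belonging to mode $j$, and write $\omega=\omega_j$, $d=d_j$, $z=z_j$. Taking the trace of the $j$th diagonal block of~\eqref{eq:stein} and using~\eqref{eq:weight}, we find
\[
\eta_j(p)=\frac{\|L_j\adj(pI-A_j)\|_{\mathrm F}^2}{2d(|p|^2+\omega^2)},
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. By continuity, this also holds at $p=0$. With the real matrix $Y=L_j\adj(-A_j)/(\omega\sqrt{2d})$, it reads $\eta_j(0)=\|Y\|_{\mathrm F}^2$ and $\eta_j(p)=\|Y\Gamma\|_{\mathrm F}^2$, where
\[
\Gamma=U+\frac{pd}{\omega\sqrt{|p|^2+\omega^2}}\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
U=\frac1{\sqrt{|p|^2+\omega^2}}\begin{bmatrix}\omega&p\\-p&\omega\end{bmatrix}.
\]
The entrywise real part of $UU^*$ is $I$, so $\|YU\|_{\mathrm F}=\|Y\|_{\mathrm F}\le1$. Together with $\|\Gamma-U\|\le d/\omega$, this gives the first claim. For real $p$, the matrix $U$ is orthogonal and
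\[
\Gamma U^\top=\begin{bmatrix}1&-zp/\omega\\0&1\end{bmatrix}\begin{bmatrix}1+z&0\\0&1\end{bmatrix}.
\]
The smallest singular value of the first factor is $e^{-\operatorname{arsinh}(zp/(2\omega))}\ge e^{-zp/(2\omega)}$, and that of the second is $1$. This gives the second claim.
\end{proof}

\begin{cor}[Release from rest]\label{cor:rest}
\leavevmode
\begin{itemize}
\item[(i)] Under the assumptions of Theorem~\ref{thm:upper}, $\sum_{j\in\calI}\eta_j(0)\le e^{\alpha_1/\omega_1}\beta(N,m)$.
\item[(ii)] Suppose that $0\le\alpha_1\le\alpha_2\omega_1^2$ and that the fundamental damping ratio $\zeta_1=d_1/(2\omega_1)$ is at most $1/2$. Then
\[
\sum_{j=1}^n\eta_j(0)\le m\,e^{\zeta_1}\frac{(1+\zeta_1)^2}{4\zeta_1}.
\]
\end{itemize}
\end{cor}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:upper}, Lemma~\ref{lem:compare} and $\zeta p_*=\alpha_1$. For (ii), take $p=\omega_1$ in~\eqref{eq:z}. Then $z_j$ is nondecreasing in $\omega_j$, and $\zeta_1\le z_j\le\alpha_2\omega_1\le2\zeta_1\le1$. Hence $1-\theta_j^2\ge4\zeta_1/(1+\zeta_1)^2$. Moreover, $d_j\le d_1\omega_j^2/\omega_1^2$ gives
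\[
\frac{z_j\omega_1}{\omega_j}\le\frac{2\zeta_1\omega_1\omega_j}{\omega_1^2+\omega_j^2}\le\zeta_1.
\]
The claim follows from~\eqref{eq:modal} and Lemma~\ref{lem:compare}.
\end{proof}

The same constant limits the damping performance when the Hamiltonian is penalized, as in~\cite{SZ}. For $\gamma\ge0$, consider
\[
\mathcal J(u)=H(x^0)+\int_0^\infty2\gamma H(x)+u^\top y\dd t=\int_0^\infty x^\top(\gamma I+R)x\dd t.
\]
Let $\rho_j$ be the relative improvement that can be guaranteed in mode $j$. That is, $\rho_j$ is the minimum of $1-\inf_u\mathcal J(u)/\mathcal J(0)$ over all $x^0\ne0$ in the $j$th modal plane.

\begin{cor}\label{cor:cost}
Under the assumptions of Theorem~\ref{thm:upper}, $\sum_{j\in\calI}\rho_j\le\beta(N,m)$ for every $\gamma\ge0$.
\end{cor}

\begin{proof}
Change coordinates within each modal plane so that $\mathcal J(0)=\frac12\|x^0\|^2$. The Lyapunov equation for $\mathcal J(0)$ shows that, in these coordinates, $\mathcal J(u)=\int_0^\infty x^\top\hat Rx\dd t$ with $\hat A+\hat A^\top=-2\hat R$. Lemma~\ref{lem:X} provides a matrix $\hat X$ with $\rho_j=\lambda_{\min}(\hat X_{jj})$. At $p=p_*$, the block $\hat C_j$ has singular values $\sigma_1,\sigma_2\le1$ with $\sigma_1\sigma_2=\theta$. Hence
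\[
\tr\big(\hat X_{jj}(I-\hat C_j\hat C_j^*)\big)\ge\rho_j(2-\sigma_1^2-\sigma_2^2)\ge\rho_j(1-\theta^2).
\]
Sum over $\calI$ and apply Proposition~\ref{prop:trace}.
\end{proof}

\subsection{Buildings that attain the bound}

The proof of Theorem~\ref{thm:upper} used nothing about $X$ beyond~\eqref{eq:lyap}. Nevertheless, the bound is attained, and within the simplest class of buildings. A \emph{shear building} is a chain of positive masses in which neighbours are joined by a spring and the lowest mass is joined to the ground by a spring. An actuator parallel to this lowest spring corresponds to $F=e_1$.

\begin{thm}\label{thm:sharp}
Let $\zeta=\sqrt{\alpha_1\alpha_2}\in(0,1)$. For every $n\ge1$ there is an $n$-storey shear building with Rayleigh coefficients $\alpha_1,\alpha_2$ and one actuator in the ground storey such that
\[
\sum_{j=1}^n\eta_j(p_*)=\frac{1-\theta^{2n}}{1-\theta^2}.
\]
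Consequently, if $m$ divides $N$, then $m$ separate copies of the building with $N/m$ storeys give equality in Theorem~\ref{thm:upper}.
\end{thm}

The frequencies of this building come from the following lemma. Put $g(t)=e^{-it/2}-\theta e^{it/2}$ and let $\Psi=-\arg g$ be the continuous branch with $\Psi(0)=0$. Then $\Psi$ is odd, and
\[
\Psi'(t)=\frac{1-\theta^2}{2|1-\theta e^{it}|^2}\ge\frac\zeta2,\qquad\Psi(t+2\pi)=\Psi(t)+\pi.
\]
Systems such as~\eqref{eq:bethe} below are known as Bethe equations. We solve it by the convexity argument of Yang and Yang~\cite{YY}; see~\cite{DE} for systems of this trigonometric type.

\begin{lem}\label{lem:bethe}
The system
\begin{equation}\label{eq:bethe}
2\Psi(2\varphi_j)+\sum_{l\ne j}\big[\Psi(\varphi_j+\varphi_l)+\Psi(\varphi_j-\varphi_l)\big]=j\pi,\qquad j=1,\dots,n,
\end{equation}
has a unique solution in $\R^n$. It satisfies $0<\varphi_1<\dots<\varphi_n<\pi$ and $\varphi_{n+1-j}=\pi-\varphi_j$.
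\end{lem}

\begin{proof}
Let $\Phi$ be a primitive of $\Psi$. The system describes the critical points of the strongly convex function
\[
\sum_j\big[\Phi(2\varphi_j)-j\pi\varphi_j\big]+\sum_{j<l}\big[\Phi(\varphi_j+\varphi_l)+\Phi(\varphi_j-\varphi_l)\big],
\]
so it has exactly one solution. It can be written as $\Lambda(\varphi_j)=j\pi$, where
\[
\Lambda(t)=\Psi(2t)+\sum_{l=1}^n\big[\Psi(t+\varphi_l)+\Psi(t-\varphi_l)\big].
\]
This function is strictly increasing, with $\Lambda(0)=0$ and $\Lambda(\pi)=(n+1)\pi$, which gives the ordering. The function $\tilde\Lambda$ built from $\tilde\varphi_j=\pi-\varphi_{n+1-j}$ satisfies $\tilde\Lambda(\pi-t)=(n+1)\pi-\Lambda(t)$. Thus $\tilde\varphi$ also solves~\eqref{eq:bethe}, and so $\tilde\varphi=\varphi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
After rescaling time, we may assume $p_*=1$, that is, $\alpha_1=\alpha_2=\zeta$. Write $\kappa=\theta^n$.

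\emph{Step 1: Modal data.} With $\varphi_j$ from Lemma~\ref{lem:bethe}, define
\[
\omega_j^2=\frac{1-\sqrt{1-\zeta^2}\cos\varphi_j}{1+\sqrt{1-\zeta^2}\cos\varphi_j}.
\]
These frequencies are distinct, and $\omega_{n+1-j}=1/\omega_j$. In the variable $w=(1+s)/(1-s)$, one computes
\[
\frac{\Delta_l(-s)}{\Delta_l(s)}=\frac{\theta w^2-2\sqrt\theta\,w\cos\varphi_l+1}{w^2-2\sqrt\theta\,w\cos\varphi_l+\theta},\qquad\frac s{1-s^2}=\frac{w^2-1}{4w}.
\]
Hence the roots $\lambda_j,\bar\lambda_j$ of $\Delta_j$ correspond to $w=\sqrt\theta e^{\pm i\varphi_j}$. They are $2n$ distinct non-real numbers, and for $l\ne j$,
\[
\frac{\Delta_l(-\lambda_j)}{\Delta_l(\lambda_j)}=\frac{g(\varphi_j+\varphi_l)\,g(\varphi_j-\varphi_l)}{2\theta(\cos\varphi_j-\cos\varphi_l)},\qquad
\frac{\lambda_j}{1-\lambda_j^2}=-\frac{g(2\varphi_j)}{4\sqrt\theta}.
\]
Define
\[
c_j=-2\kappa d_j\Big(\frac{\lambda_j}{1-\lambda_j^2}\Big)^2\prod_{l\ne j}\frac{\Delta_l(-\lambda_j)}{\Delta_l(\lambda_j)}.
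\]
The leading minus sign and the $j-1$ negative differences of cosines contribute the factor $(-1)^j$. By~\eqref{eq:bethe}, the factors $g$ contribute the phase $e^{-ij\pi}$. Therefore $c_j>0$, and we may choose the actuator by $v_j^\top F=\sqrt{c_j}$. The transfer function is $G(s)=\sum_jc_js/\Delta_j(s)$. It has $2n$ poles, so $(A,B)$ is controllable.

\emph{Step 2: A spectral factor.} Set
\[
\Theta(s)=\prod_{l=1}^n\frac{\Delta_l(-s)}{\Delta_l(s)},\qquad V(s)=\frac{s\,(1-\kappa\Theta(s))}{(1+s)^2}.
\]
We have $\Theta(\pm1)=\kappa^{\pm1}$. From $\omega_{n+1-j}=1/\omega_j$ we get $\Theta(1/s)=\Theta(s)$ and $V(1/s)=V(s)$, hence $\Theta'(-1)=0$ and $V'(1)=0$. Thus $V$ is regular at $-1$, its only poles are simple poles at $\lambda_j,\bar\lambda_j$, and $V(0)=V(\infty)=0$. With $c:=V(1)=(1-\kappa^2)/4$, we claim that
\begin{equation}\label{eq:pf}
\frac{c-V(s)}{(1-s)^2}=\sum_{j=1}^n\frac{c_j}{\Delta_j(s)}.
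\end{equation}
Indeed, both sides are real rational functions that vanish at infinity, and the left side is regular at $1$. Since $\Delta_j(-\lambda_j)=-2d_j\lambda_j$, its residue at $\lambda_j$ is $c_j/\Delta_j'(\lambda_j)$, which proves~\eqref{eq:pf}. Letting $s\to\infty$ and $s\to0$ gives
\begin{equation}\label{eq:sums}
\sum_jc_j=\sum_jc_j/\omega_j^2=c.
\end{equation}
Next, $\Theta(-\lambda_j)=0$ implies $V(-\lambda_j)=-\lambda_j/(1-\lambda_j)^2$. By~\eqref{eq:pf}, the functions $V(-s)V(s)$ and $G(s)$ therefore have the same poles and residues in the left half-plane. As $V(-s)V(s)$ is even, has no imaginary poles and vanishes at infinity,
\begin{equation}\label{eq:factor}
V(-s)V(s)=G(s)+G(-s).
\end{equation}

\emph{Step 3: The available storage.} Let $\ell\in\R^{2n}$ have the blocks $\sqrt{c_j}\,(1,-1/\omega_j)^\top$. By~\eqref{eq:blocks}, \eqref{eq:pf} and~\eqref{eq:sums},
\[
\|\ell\|^2=2c,\qquad\ell^\top B=c,\qquad\ell^\top(sI-A)^{-1}B=\frac{c-V(s)}{s-1}.
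\]
Hence $\hat L=\ell^\top(I-A)$ satisfies $\hat L(sI-A)^{-1}B=V(s)$. Let $\hat X$ solve $A^\top\hat X+\hat XA=-\hat L^\top\hat L$. Then
\[
V(-s)V(s)=B^\top\hat X(sI-A)^{-1}B+B^\top(-sI-A^\top)^{-1}\hat XB.
\]
Comparing stable parts with~\eqref{eq:factor} and using controllability gives $\hat XB=B$. Thus $\frac{\mathrm d}{\mathrm dt}x^\top\hat Xx=2uy-(\hat Lx)^2$, and
\[
2S(x^0)=(x^0)^\top\hat Xx^0-\inf_u\|\hat Lx\|_{L^2}^2.
\]
We show that the infimum is zero. The Laplace transform of $\hat Lx$ is $h+V\hat u$, where $h(s)=\hat L(sI-A)^{-1}x^0$ and $\hat u$ is the transform of $u$. Since $|\kappa\Theta|\le\kappa<1$ in the right half-plane,
\[
\hat u_\varepsilon(s)=-\frac{(1+s)^2\,h(s)}{(s+\varepsilon)(1+\varepsilon s)(1-\kappa\Theta(s))}
\]
is the transform of a real $L^2$ control for each $\varepsilon>0$. It gives
\[
h+V\hat u_\varepsilon=\Big(1-\frac s{(s+\varepsilon)(1+\varepsilon s)}\Big)h,
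\]
which tends to zero in $L^2(i\R)$ as $\varepsilon\downarrow0$, by dominated convergence. Hence $X=\hat X$. Now~\eqref{eq:stein} at $p=1$ yields
\[
(1-\theta^2)\sum_j\eta_j(1)=\tr(X-C^\top XC)=2\|\hat L(I-A)^{-1}\|^2=2\|\ell\|^2=4c=1-\theta^{2n}.
\]

\emph{Step 4: Realization as a building.} We use the classical reconstruction of a spring--mass chain, cf.~\cite{Gla}. Apply the Lanczos process to $\diag(\omega_j^2)$ with starting vector $(\sqrt{c_j})_j$. The eigenvalues are distinct and all $c_j$ are nonzero. After adjusting signs, we therefore obtain an orthonormal basis in which the starting vector is a multiple of $e_1$ and $\diag(\omega_j^2)$ becomes a tridiagonal matrix $K_0$ with negative entries next to the diagonal. The inverse of such a positive definite matrix has positive entries, and hence so does $b=K_0^{-1}e_1$. Put
\[
M=\diag(b)^2,\qquad K=\diag(b)K_0\diag(b),\qquad F=e_1.
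\]
Then $K$ is tridiagonal, has negative entries next to the diagonal, and has the row sums $b_1,0,\dots,0$. It is thus the stiffness matrix of a shear building. Since $M^{-1/2}KM^{-1/2}=K_0$, this building has the modal data of Step~1, up to a scaling of the input that does not affect $S$.

The last assertion of the theorem follows from $m\beta(N/m,1)=\beta(N,m)$.
\end{proof}

For example, $n=2$ gives $\tan^2\varphi_1=2+\zeta^2$, so an optimal two-storey building has
\[
\omega_{1,2}^2=\frac{\alpha_1}{\alpha_2}\cdot\frac{\sqrt{3+\zeta^2}\mp\sqrt{1-\zeta^2}}{\sqrt{3+\zeta^2}\pm\sqrt{1-\zeta^2}}.
\]

\subsection{Structures with prescribed frequencies}

Often the structure is given and only the actuation can be designed. For a dense, regular spectrum and light damping, inequality~\eqref{eq:modal} with complex $p$ gives the exact answer in the limit of many modes.

\begin{thm}\label{thm:dense}
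Fix $m$, numbers $a_1,a_2\ge0$ that are not both zero, and $\Omega\in C^1([0,1])$ with $\Omega>0$ and $\Omega'>0$. For each $n$, consider a structure~\eqref{eq:sys} with $\omega_j=\Omega(j/n)$ and $\alpha_i=a_i/n$. Put
\[
\delta(\xi)=a_1+a_2\Omega(\xi)^2,\qquad\tau(\xi)=\frac{2\pi\delta(\xi)}{m\Omega'(\xi)}.
\]
Then
\[
\lim_{n\to\infty}\ \sup_{F\in\R^{n\times m}}\ \frac1n\sum_{j=1}^n\eta_j(0)=\int_0^1\frac{1-e^{-\tau(\xi)}}{\tau(\xi)}\dd\xi.
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} For any sequence of input matrices, let $f$ be a weak-$*$ limit point in $L^\infty(0,1)$ of the functions $\xi\mapsto\eta_{\lceil n\xi\rceil}(0)$. It suffices to show $\tau f\le1-e^{-\tau}$ almost everywhere.

Fix $p=\sigma+i\nu$ with $\sigma>0$. By Lemma~\ref{lem:compare}, $\eta_j(p)=\eta_j(0)+O(1/n)$ uniformly in $j$. By~\eqref{eq:weight}, $n(1-\theta_{\lceil n\xi\rceil}(p)^2)$ converges uniformly to
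\[
P(\xi)=2\delta(\xi)\left[\frac\sigma{\sigma^2+(\nu-\Omega(\xi))^2}+\frac\sigma{\sigma^2+(\nu+\Omega(\xi))^2}\right].
\]
Passing to the limit in~\eqref{eq:modal} gives
\[
\int_0^1Pf\dd\xi\le m\Big(1-\exp\Big(-\frac1m\int_0^1P\dd\xi\Big)\Big).
\]
After the substitution $\omega=\Omega(\xi)$, both integrals are Poisson integrals of bounded functions. Take $\nu=\Omega(\xi_0)$ and let $\sigma\downarrow0$. For almost every $\xi_0$, they converge to $m\tau(\xi_0)f(\xi_0)$ and $m\tau(\xi_0)$, respectively. This proves the upper bound.

\emph{Lower bound.} Assign the modes to the actuators cyclically, that is, let $v_j^\top F=\sqrt{2m/n}\,e_i^\top$ for $j\equiv i\pmod m$. Fix $\xi\in(0,1)$ and let $j=\lceil n\xi\rceil$. Start from $x_j=(0,1)^\top$, so that $H=\frac12$, and use only the actuator of mode $j$. Its transfer function and its free response are
\[
G_n(s)=\frac{2m}n\sum_{l\equiv j\ (\mathrm{mod}\ m)}\frac s{\Delta_l(s)},\qquad\hat y_0(s)=-\sqrt{\frac{2m}n}\,\frac{\omega_j}{\Delta_j(s)}.
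\]
Put $h=m\Omega'(\xi)$, $t_0=2\pi/h$ and $r=mt_0/2$. For fixed $\nu\in\R$ and large $n$, let $\omega=\omega_j+\nu/n$. Writing $l=j+km$, we have $G_n(i\omega)=\sum_km/(w_k-ib_k)$ with
\[
b_k=\frac{n(\omega_l^2-\omega_j^2)}{2\omega_j},\qquad w_k=\frac{nd_l}2+\frac{i\nu}2\Big(1+\frac{\omega_l^2}{\omega\omega_j}\Big).
\]
For fixed $k$, we have $b_k\to hk$ and $w_k\to w:=\delta(\xi)/2+i\nu$. Uniformly in $n$ and $k$, the $w_k$ are bounded, while $\re w_k$ and $|b_k|/|k|$, $k\ne0$, are bounded away from zero. Hence, for $k\neq0$,
\[
\frac1{w_k-ib_k}-\frac i{b_k}=\frac{-iw_k}{b_k(w_k-ib_k)}=O(k^{-2}).
\]
The real number $\chi_n=\sum_{k\ne0}m/b_k=O(\log n)$ does not depend on $\nu$. Dominated convergence and the partial fraction expansion of $\coth$ give
\[
G_n(i\omega)-i\chi_n\to r\coth(t_0w/2).
\]
Define $Y_n(s)=r+|\chi_n|s/\omega_j$ if $\chi_n\le0$, and $Y_n(s)=r+\chi_n\omega_j/s$ otherwise. Then $Y_n(i\omega)=r-i\chi_n+o(1)$, and so
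\[
(G_n+Y_n)(i\omega)\to\frac{2r}{1-e^{-t_0w}},\qquad\frac1n|\hat y_0(i\omega)|^2\to\frac m{2|w|^2}.
\]

Since $\re(G_n+Y_n)\ge r$ in the right half-plane, $\hat u=-\hat y_0/(G_n+Y_n)$ is the transform of a real $L^2$ control. Its output is $\hat y=-Y_n\hat u$, so it withdraws the energy $\frac r\pi\int_0^\infty|\hat u(i\omega)|^2\dd\omega$. Fatou's lemma in the variable $\nu$ and Plancherel's theorem yield
\[
\liminf_{n\to\infty}\eta_j(0)\ge\frac1{2\pi t_0}\int_\R\left|\frac{1-e^{-t_0w}}w\right|^2\dd\nu=\frac1{t_0}\int_0^{t_0}e^{-\delta(\xi)t}\dd t=\frac{1-e^{-\tau(\xi)}}{\tau(\xi)}.
\]
A second application of Fatou's lemma, now in $\xi$, completes the proof.
\end{proof}

The last display has a simple interpretation. An actuator needs the time $nt_0$ to resolve the neighbouring frequencies assigned to it. The energy arrives evenly over this time, and the part that is still waiting decays at the rate $d_j$. The number $\tau/2\pi$ is the modal overlap per actuator.

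Theorem~\ref{thm:dense} also shows that Corollary~\ref{cor:rest}(i) is asymptotically sharp for light damping. Take $a_1=a_2=a$ and $\Omega(\xi)=\tan(\varepsilon+(\pi/2-2\varepsilon)\xi)$. Then $\tau$ is constant and tends to $\tau_0=4a/m$ as $\varepsilon\downarrow0$. On the other hand, $\zeta=a/n$, so that $e^{\alpha_1/\omega_1}\beta(n,m)/n\to(1-e^{-\tau_0})/\tau_0$ for each $\varepsilon$.

\section{Consequences for the high-rise building}\label{sec:building}

The simulations in~\cite{SZ} use $\alpha_1=0.05$ and $\alpha_2=0.005$. This gives $\zeta\approx0.0158$, a gust rise time $1/p_*\approx0.32$\,s, and
\[
\frac{(1+\zeta)^2}{4\zeta}\approx16.3.
\]
Thus each actuator accounts for at most about $16.3$ fully recovered modes, however the building is designed and however finely it is meshed. For release from rest, the additional factor is below $1.011$ as soon as $\omega_1\ge5\,\mathrm s^{-1}$.

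The model in~\cite{SZ} has $152$ modes. Table~\ref{tab} shows the resulting limits on the mean withdrawable fraction. For instance, a mean of $90\%$ requires at least $35$ actuators. These figures are averages over modes. They do not bound the fraction for one particular initial state, such as the one simulated in~\cite{SZ}.

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
Number of actuators $m$&1&4&8&24\\\hline
$\beta(152,m)/152$&0.11&0.39&0.60&0.85\\\hline
\end{tabular}
\medskip
\caption{Upper bound on the mean of $\eta_j(p_*)$ over $152$ modes, rounded to two digits.}
\label{tab}
\end{table}

\section{Conclusion and outlook}\label{sec:concl}

Under Rayleigh damping with $0<\alpha_1\alpha_2<1$, the sum of the withdrawable fractions $\eta_j(p_*)$ of $N$ modes has a bound that depends only on $\alpha_1\alpha_2$, $N$ and the number $m$ of actuators. It stays finite as $N\to\infty$, and shear buildings attain it when $m$ divides $N$. The underlying trace inequality also gives the exact many-mode limit for smoothly spaced, lightly damped spectra.

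We have not determined the exact maximum when $m$ does not divide $N$, nor the exact maximum for release from rest at fixed $\zeta$. Our upper bounds remain valid under force limits and for actuators confined to the elements of a given frame. The matching constructions, however, use unrestricted forces, and Theorem~\ref{thm:dense} allows arbitrary force patterns. It would be useful to know how much these two practical restrictions cost.

\begin{thebibliography}{99}

\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.

\bibitem{CG} S.~Collin and M.~Giteau. Upper bounds on broadband absorption. arXiv:2407.19559.

\bibitem{DE} J.~F. van Diejen and E.~Emsiz. Solutions of convex Bethe Ansatz equations and the zeros of (basic) hypergeometric orthogonal polynomials. \emph{Lett. Math. Phys.} 109, 2019.

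\bibitem{FK} T.~Faulwasser, J.~Kirchhoff, V.~Mehrmann, F.~Philipp, M.~Schaller and K.~Worthmann. Hidden regularity in singular optimal control of port-Hamiltonian systems. arXiv:2305.03790.

\bibitem{Gla} G.~M.~L. Gladwell. \emph{Inverse Problems in Vibration}. 2nd edition, Kluwer, 2004.

\bibitem{Hug} T.~H. Hughes. On the optimal control of non-expansive or passive systems. arXiv:1703.08153.

\bibitem{NH} D.~Nie and B.~M. Hochwald. Bandwidth analysis of multiport radio-frequency systems, Part I. arXiv:1509.02152.

\bibitem{Ols} A.~Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205.

\bibitem{PZB} F.~Pasqualetti, S.~Zampieri and F.~Bullo. Controllability metrics, limitations and algorithms for complex networks. \emph{IEEE Trans. Control Netw. Syst.} 1, 2014.

\bibitem{Pen} T.~Penzl. Eigenvalue decay bounds for solutions of Lyapunov equations: the symmetric case. \emph{Systems Control Lett.} 40, 2000.

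\bibitem{SP} M.~Schaller, F.~Philipp, T.~Faulwasser, K.~Worthmann and B.~Maschke. Control of port-Hamiltonian systems with minimal energy supply. arXiv:2011.10296.

\bibitem{SZ} M.~Schaller, A.~Zeller, M.~B\"ohm, O.~Sawodny, C.~Tar\'in and K.~Worthmann. Energy-optimal control of adaptive structures. arXiv:2306.13331.

\bibitem{Wil} J.~C. Willems. Dissipative dynamical systems, Part II: Linear systems with quadratic supply rates. \emph{Arch. Rational Mech. Anal.} 45, 1972.

\bibitem{YY} C.~N. Yang and C.~P. Yang. Thermodynamics of a one-dimensional system of bosons with repulsive delta-function interaction. \emph{J. Math. Phys.} 10, 1969.

\bibitem{ZHM} H.~Zhang, C.~W. Hsu and O.~D. Miller. Scattering concentration bounds: Brightness theorems for waves. arXiv:1810.02727.

\bibitem{ZDG} K.~Zhou, J.~C. Doyle and K.~Glover. \emph{Robust and Optimal Control}. Prentice Hall, 1996.

\end{thebibliography}

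\end{document}
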